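\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Lagrange multipliers under constant rank]{A necessary and sufficient condition for Lagrange multipliers in infinite programming under constant rank}
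\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimization problems on a Banach space whose equality and inequality constraints are the coefficients of a $C^1$ map in an arbitrary Schauder basis of a reflexive space. Suppose that the relaxed constant rank condition holds at a feasible point and that the inactive inequalities remain valid near it. We prove that every objective minimized at this point has a Lagrange multiplier if and only if the Hurwicz set is weak$^*$ closed. The Abadie condition and Clarke regularity then follow, although constant rank alone implies neither the multiplier rule nor the Abadie condition. The same criterion holds for semi-infinite programs with an arbitrary index set. For the order cone of a separable reflexive Banach lattice it holds exactly when this cone is a basis cone. The proof rests on a theorem of Minkowski--Straszewicz type for sections of basis cones.
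\end{abstract}

\maketitle

\section{Introduction}

Let $E$ be a real Banach space, and let $F$ be a real reflexive Banach space with a Schauder basis $(b_i)_{i\in I}$, where $I$ is $\N$ or an initial segment of $\N$. Split $I$ into disjoint sets $I_0$ and $I_1$. Given $C^1$ maps $f_0:E\to\R$ and $G:E\to F$, write $G(x)=\sum_i g_i(x)b_i$ and consider the problem
\begin{equation}\tag{$P$}
\operatorname{Minimize}_{x\in\cF}f_0(x),\qquad
\cF=\left\{x\in E\ \Big|\ \begin{array}{ll}g_i(x)=0,&i\in I_0,\\ g_i(x)\le0,&i\in I_1\end{array}\right\}.
\end{equation}
Thus $\cF=G^{-1}(K)$, where $K$ is the \emph{basis cone}
\[
K=\Big\{\sum_i y_ib_i\in F\ \Big|\ y_i=0,\ i\in I_0,\quad y_i\le0,\ i\in I_1\Big\}.
\]

Fix $x_0\in\cF$. A \emph{Lagrange multiplier} is an element $\lambda$ of the normal cone $\cN_K(G(x_0))\subset F^*$ with $Df_0(x_0)+DG(x_0)^*\lambda=0$. It exists exactly when $-Df_0(x_0)$ belongs to the \emph{Hurwicz set}
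\[
\cM=DG(x_0)^*\cN_K(G(x_0))\subset E^*.
\]
We say that the \emph{multiplier rule holds at $x_0$} if a multiplier exists for every $C^1$ function $f_0$ with a local minimum on $\cF$ at $x_0$.

For finitely many constraints, the constant rank condition of Janin \cite{Janin} and its relaxed form due to Minchenko and Stakhovski \cite{MS} imply the Abadie condition, that is, the equality of the tangent cone and the linearized cone $\Gamma$. They also imply the multiplier rule. The case of a Banach space $E$ is treated in \cite{BLRfinite}. Andreani, Haeser, Mito, Ram\'irez and Silveira \cite{AHMRS} obtained the multiplier rule for second-order cone and semidefinite programs from a facial constant rank property and the closedness of $\cM$; see also \cite{CTY}. For equations in infinite dimensions it was proved by Blot \cite{Blot}. For infinitely many inequalities, Bednarczuk, Le\'sniewski and Rutkowski introduced the above setting, together with a constant rank condition called RCRCQ+, and proved the following.

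\begin{theorem}[{\cite[Theorem 7.4 and Section 8]{BLR}}]\label{thm:BLR}
Let $F$ be a Hilbert space whose basis is Besselian and Hilbertian. Assume RCRCQ+ at $x_0$ and
\begin{itemize}
\item[(H1)] for every $d\in\Gamma$ and every $r:(0,1)\to E$ with $r(t)=o(t)$ there is $\eps>0$ such that $g_i(x_0+td+r(t))\le0$ for all $t\in(0,\eps)$ and all $i\in I_1$ with $g_i(x_0)<0$ or $Dg_i(x_0)d<0$.
\end{itemize}
Then the Abadie condition holds at $x_0$. If, in addition, $\cM$ is weak$^*$ closed, then the multiplier rule holds at $x_0$.
\end{theorem}

Hypothesis (H1) assumes that infinitely many strict inequalities survive every perturbation of order $o(t)$, which is the main difficulty of the problem. It already fails at $0$ for the identity map of $\ell_2$ with $I_0=\emptyset$: take $d=(-2^{-i})_i$ and $r(t)=t^2e_{i(t)}$, where $2^{-i(t)}<t$.

Our purpose is to determine when constant rank by itself yields multipliers. We use a condition RCRCQ (Definition \ref{def:rcrcq}) that is implied by RCRCQ+. Since it concerns only the active constraints, something must be assumed about the others. We keep only the case $d=0$ of (H1):
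\begin{itemize}
\item[(H0)] there is a neighbourhood of $x_0$ on which $g_i\le0$ for all $i\in I_1$ with $g_i(x_0)<0$.
\end{itemize}
Our main result, Theorem \ref{thm:main}, states that under RCRCQ and (H0)
\begin{equation}\label{eq:criterion}
\text{the multiplier rule holds at }x_0\quad\Longleftrightarrow\quad\cM\text{ is weak}^*\text{ closed}.
\end{equation}
The right-hand side says that the Farkas lemma is valid for the linearized system. So a system of constant rank satisfies the multiplier rule exactly when its linearization does. The basis may be conditional, no subspace has to be complemented, and no estimate has to be uniform over the subsystems.

Multiplier rules are usually proved in two independent steps. A qualification condition gives the Abadie condition, and closedness of $\cM$ then identifies the polar of $\Gamma$. That scheme is not available here, because RCRCQ+ does not imply the Abadie condition, even for $E=\R^2$ with all constraints active (Example \ref{ex:abadie}). Closedness of $\cM$ will be used to \emph{construct} feasible points. Nor can one argue through an error bound, which may fail under our hypotheses (Example \ref{ex:noEB}).

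The proof has a linear and a nonlinear part. The linear part (Theorem \ref{thm:minkowski}) shows that the cone $DG(x_0)\Gamma$ is generated by vectors of minimal support. The nonlinear part (Proposition \ref{prop:monotone}) shows that the corresponding directions can be followed from every point near $x_0$ without increasing any active constraint. Such moves can be concatenated, and this recovers all of $\Gamma$.

We prove three further results.
\begin{itemize}
\item Condition (H0) can be dropped if the values $g_i(x_0)$ are appended to the gradients (Theorem \ref{thm:inactive}). Constant rank then takes the place of the Mangasarian--Fromovitz conditions in the multiplier theorems of \cite{MN,BLRmf}.
\item For $E=\R^n$, criterion \eqref{eq:criterion} holds for any family of $C^1$ constraints, with no compactness or equicontinuity (Theorem \ref{thm:sip}).
\item In a separable reflexive Banach lattice, \eqref{eq:criterion} holds for the order cone if and only if it is a basis cone (Theorem \ref{thm:lattice}). An example of Konyagin \cite[Example 1.3]{BLR} shows that the cone of $L_2[0,1]$ is not a basis cone. Hence the multiplier theorem itself fails for this cone.
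\end{itemize}

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:crc} treats level sets of maps of constant rank. Sections \ref{sec:linear} and \ref{sec:rcrcq} contain the linear and the nonlinear part of the argument. They are combined in Section \ref{sec:main}. The further results are in Section \ref{sec:further}.

\section{Preliminaries}\label{sec:prelim}

We write $y_i=b_i^*(y)$ for the coefficients of $y\in F$ and $\supp y=\{i\mid y_i\ne0\}$. For $S\subset I$ put
\[
F_S=\{y\in F\mid\supp y\subset S\},\qquad F_+=\{y\in F\mid y_i\ge0,\ i\in I\}.
\]
Intervals of integers are always intersected with $I$. Let $P_ny=\sum_{i\le n}y_ib_i$ and $\kappa=\sup_n\|P_n\|<\infty$. By James' theorem \cite[Theorem 3.2.13]{AK}, a basis of a reflexive space is shrinking:
\begin{equation}\label{eq:shrinking}
\|\phi-\phi\circ P_n\|\to0\qquad\text{for every }\phi\in F^*.
\end{equation}

For $J\subset I$ let $Q_J:F\to F/F_{I\setminus J}$ be the quotient map, and put
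\[
G_J=Q_J\circ G,\qquad N_J(x)=\ker DG_J(x)=\{d\in E\mid Dg_i(x)d=0,\ i\in J\}.
\]
For the unit vector basis of $\ell_2$, the map $G_J$ is just $(g_i)_{i\in J}$. The spaces $F_S$ and $F/F_{I\setminus J}$ are reflexive, with Schauder bases $(b_i)_{i\in S}$ and $(Q_Jb_i)_{i\in J}$.

\begin{definition}
Let $x\in\Omega\subset E$. The \emph{tangent cone} $\cT_\Omega(x)$ consists of the vectors $d$ for which there are $t_k\downarrow0$ and $d_k\to d$ with $x+t_kd_k\in\Omega$. The \emph{Clarke tangent cone} $\cT^C_\Omega(x)$ consists of the vectors $d$ such that for all $x_k\to x$ in $\Omega$ and all $t_k\downarrow0$ there are $d_k\to d$ with $x_k+t_kd_k\in\Omega$.
\end{definition}

Throughout, $A=DG(x_0)$ and $I(x_0)=\{i\in I_1\mid g_i(x_0)=0\}$. The linearized cone and the normal cone are
\begin{gather*}
\Gamma=\{d\in N_{I_0}(x_0)\mid Dg_i(x_0)d\le0,\ i\in I(x_0)\},\\
\cN_K(G(x_0))=\{\lambda\in F^*\mid\lambda(b_i)\ge0,\ i\in I(x_0),\quad\lambda(b_i)=0,\ i\in I_1\setminus I(x_0)\}.
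\end{gather*}
One always has $\cT^C_\cF(x_0)\subset\cT_\cF(x_0)\subset\Gamma$. Equality in the first inclusion is \emph{Clarke regularity}, and equality in the second is the \emph{Abadie condition}. The polar $\Gamma^\circ$ is the set of continuous linear functionals that are nonpositive on $\Gamma$. By the bipolar theorem,
\begin{equation}\label{eq:bipolar}
\Gamma^\circ\text{ is the weak}^*\text{ closure of }\cM.
\end{equation}

\section{Constant rank condition}\label{sec:crc}

\begin{definition}\label{def:crc}
Let $V\subset E$ be an open ball and $Y$ a Banach space. A $C^1$ map $H:V\to Y$ has \emph{constant rank on $V$} if every point of $V$ has a neighbourhood $U$ for which there is $c>0$ with
\begin{equation}\label{eq:crc}
\dist(d,\ker DH(x))\le c\|DH(x)d\|,\qquad x\in U,\ d\in E.
\end{equation}
\end{definition}

Inequality \eqref{eq:crc} implies that $DH(x)$ has closed range. It also implies that the kernels vary continuously:
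\begin{equation}\label{eq:gap}
\dist(d,\ker DH(x))\le c\|DH(x)-DH(z)\|\,\|d\|,\quad x,z\in U,\ d\in\ker DH(z).
\end{equation}

\begin{remark}\label{rem:crc}
Suppose that each point of $V$ admits a bounded operator $R$ from $Y$ to a Banach space such that, for $x$ near this point, $R\,DH(x)$ is onto and has the same kernel as $DH(x)$. Then $H$ has constant rank, because the constant in the open mapping theorem is stable under small perturbations. This covers the case where $DH(x)$ has constant finite rank. It also covers the hypotheses of the rank theorem used in \cite{Blot}.
\end{remark}

We need the following variant of Ljusternik's theorem. We include a proof because no complements are assumed. The use of Ekeland's principle for such estimates goes back to Ioffe \cite{Ioffe}.

\begin{lemma}\label{lem:lift}
Let $H$ have constant rank on $V$ and let $\bar x\in V$. There are $L>0$ and a neighbourhood $U$ of $\bar x$ such that for all $x,z\in U$ there is $x'\in V$ with
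\begin{equation}\label{eq:lift}
H(x')=H(z),\qquad\|x'-x\|\le L\|H(z)-H(x)\|.
\end{equation}
Moreover,
\begin{equation}\label{eq:chord}
\dist\big(H(z)-H(x),DH(\bar x)E\big)=o(\|H(z)-H(x)\|)\qquad\text{as }x,z\to\bar x.
\end{equation}
\end{lemma}

\begin{proof}
Choose a closed ball $\bar B(\bar x,3r)\subset V$ on which \eqref{eq:crc} holds and any two values of $DH$ differ by at most $1/(10c)$. Let $x,z\in B(\bar x,r)$ with $\eps=\|H(z)-H(x)\|>0$. On the closed ball consider
\[
\varphi(u)=\|u-x\|+\frac{2\|z-x\|}{\eps}\|H(u)-H(z)\|.
\]
Ekeland's principle gives a point $u$ with $\varphi(u)\le\varphi(z)=\|z-x\|$ that minimizes $\varphi+\frac14\|\cdot-u\|$. In particular $u$ is interior to the ball and $\|H(u)-H(z)\|\le\eps/2$.

Let $v\in\ker DH(u)$. Compare $u$ with $u+tv$ as $t\downarrow0$. Since $H(u+tv)-H(u)=o(t)$, convexity of the norm gives
\[
\|u-x\|\le\|u-x+v\|+\tfrac14\|v\|\le\tfrac54\|u-x+v\|+\tfrac14\|u-x\|.
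\]
Taking the infimum over $v$, we obtain
\[
\|u-x\|\le\tfrac53c\|DH(u)(u-x)\|\le\tfrac53c\|H(u)-H(x)\|+\tfrac16\|u-x\|.
\]
Hence $\|u-x\|\le2c\|H(u)-H(x)\|\le3c\eps$.

Thus a step of length at most $3c\eps$ halves the residual. Repeat it with $u$ in place of $x$. If $x$ and $z$ are close enough to $\bar x$, the iterates stay in $B(\bar x,r)$ and converge to a point $x'$ satisfying \eqref{eq:lift} with $L=6c$. Finally, $H(x')-H(x)-DH(\bar x)(x'-x)=o(\|x'-x\|)$ as $x,z\to\bar x$, which gives \eqref{eq:chord}.
\end{proof}

\section{Basic vectors and minimal vectors}\label{sec:linear}

In this section $W$ is a closed subspace of $F$ such that
\begin{equation}\label{eq:closedsums}
W+F_S\text{ is closed for every }S\subset I,
\end{equation}
and $C=W\cap F_+$. We call $S\subset I$ \emph{independent} if $W\cap F_{S'}=\{0\}$ for every finite $S'\subset S$.

The first lemma extracts a uniform estimate from \eqref{eq:closedsums}. It is a Banach space counterpart of a result of Casazza and Christensen on frames \cite[Proposition 2.3]{CC}, and its proof uses a gliding hump of the same kind.

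\begin{lemma}\label{lem:hump}
There are $n_0\in\N$, an independent set $D\subset[1,n_0]$ and $c>0$ such that
\begin{equation}\label{eq:hump}
\|w\|\le c\dist(w,F_S),\qquad w\in W,
\end{equation}
for every independent set $S$ with $S\cap[1,n_0]=D$.
\end{lemma}

\begin{proof}
Suppose not. Since $\dist(w,F_{S\cap[1,m]})\to\dist(w,F_S)$ as $m\to\infty$, a set violating \eqref{eq:hump} can be taken finite.

Start with $S_0=\emptyset$ and $m_0=1$. Given an independent set $S_{k-1}\subset[1,m_{k-1}]$, choose a finite independent set $S_k$ and $w^k\in W$ with
\[
S_k\cap[1,m_{k-1}]=S_{k-1},\qquad\|w^k\|=1,\qquad\dist(w^k,F_{S_k})<1/k.
\]
The finite-dimensional space $F_{S_k}$ embeds in $F/W$. So for each $i\in S_k$ there is $\phi_{k,i}\in F^*$ that vanishes on $W$ and agrees with $b_i^*$ on $F_{S_k}$. By \eqref{eq:shrinking}, choose $m_k>m_{k-1}$ with $S_k\subset[1,m_k]$ and $\|\phi_{k,i}-\phi_{k,i}\circ P_{m_k}\|<1/k$ for all $i\in S_k$.

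Put $S=\bigcup_kS_k$ and let $w\in W\cap F_S$. Then $P_{m_k}w\in F_{S_k}$, so for $i\in S_k$
\[
|w_i|=|\phi_{k,i}(P_{m_k}w)|=|\phi_{k,i}(P_{m_k}w-w)|\le\|w\|/k.
\]
Letting $k\to\infty$ gives $w=0$. Thus $W\cap F_S=\{0\}$. As $W+F_S$ is closed, the unit sphere of $W$ has positive distance from $F_S$. This contradicts $\dist(w^k,F_S)<1/k$.
\end{proof}

Fix $n_0,D,c$ as in Lemma \ref{lem:hump}. The next notion imitates the basic solutions of linear programming, but only in the coordinates beyond $n$.

\begin{definition}
Let $n\ge n_0$. A vector $y\in F$ is \emph{$n$-basic} if the set
\[
S_n(y)=D\cup\{i>n\mid y_i\ne0\}
\]
is independent.
\end{definition}

Weak limits of sequences of $n$-basic vectors are $n$-basic. Indeed, if $y^k\to y$ weakly, each finite subset of $S_n(y)$ is eventually contained in $S_n(y^k)$. Also, $w-P_nw\in F_{S_n(w)}$, so \eqref{eq:hump} gives
\begin{equation}\label{eq:head}
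\|w\|\le c\|P_nw\|\qquad\text{for every $n$-basic }w\in W.
\end{equation}

The following lemma corrects a nearly basic vector to a basic one. It uses the Lipschitz dependence of linear programs on their right-hand sides (cf.\ \cite{MaSh}), with the constant supplied by Lemma \ref{lem:hump}.

\begin{lemma}\label{lem:purify}
Let $n\ge n_0$. Let $y,z\in F$ satisfy $y_i,z_i\ge0$ for $i>n$, and let $z$ be $n$-basic. Then there is $u\in W$ with
\[
\supp u\subset D\cup(n,\infty),\qquad\|u\|\le2\kappa c\|y-z\|,
\]
such that $y+u$ is $n$-basic and $(y+u)_i\ge0$ for $i>n$.
\end{lemma}

\begin{proof}
Fix $m>n$ and put $Z=W\cap F_{D\cup(n,m]}$. For $\theta\in[0,1]$ consider the polyhedron
\[
\Delta(\theta)=\{u\in Z\mid z_i+\theta(y_i-z_i)+u_i\ge0,\ n<i\le m\}.
\]
It contains $0$, and it contains no line because $D$ is independent. A point of $\Delta(\theta)$ is a vertex exactly when $D$, together with the indices of the strict inequalities, is independent. In particular $0$ is a vertex of $\Delta(0)$. We claim that $\Delta(1)$ has a vertex $u^m$ with $\|u^m\|\le2\kappa c\|y-z\|$. We may assume $Z\ne\{0\}$.

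The functionals $\ell\in Z^*$ whose only minimizer on $\Delta(0)$ is $0$ form a nonempty open set. Choose one that vanishes on none of the finitely many lines of the form $Z\cap F_S$. It is a nonnegative combination of the $b_i^*|_Z$, $n<i\le m$, so it is bounded below on each $\Delta(\theta)$. It is not constant on any edge. Hence it has a unique minimizer $u(\theta)$ on $\Delta(\theta)$, which is a vertex, and $u(0)=0$.

By linear programming, each $\theta$ has an optimal basis. This is a set $J\subset(n,m]$ of constraints active at $u(\theta)$ such that $(b_i^*|_Z)_{i\in J}$ is a basis of $Z^*$ in which $\ell$ has nonnegative coefficients. A fixed $J$ is optimal on a closed interval of values of $\theta$. There $u(\theta)$ is affine, with slope $u'\in Z$ determined by $u'_i=-(y_i-z_i)$ for $i\in J$. The set $S=D\cup((n,m]\setminus J)$ is independent, and
\[
u'+(P_m-P_n)(y-z)\in F_S.
\]
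So \eqref{eq:hump} gives $\|u'\|\le2\kappa c\|y-z\|$. Finitely many such intervals cover $[0,1]$, and the claim follows with $u^m=u(1)$.

Let $u$ be the weak limit of a subsequence of $(u^m)$. The conditions on the support, the norm and the signs pass to the limit. Each finite subset of $S_n(y+u)$ is contained, for some $m$, in the independent set $S_n(y+u^m)\cap[1,m]$. Hence $y+u$ is $n$-basic.
\end{proof}

\begin{definition}
A nonzero vector $w\in C$ is \emph{minimal} if $W\cap F_{\supp w}$ is finite-dimensional and $C\cap F_{\supp w}=\R_+w$.
\end{definition}

A minimal vector may have infinite support. For finite $I$, minimal vectors span the extreme rays of the polyhedral cone $C$. In general $C$ has neither interior points nor a bounded base. Basic vectors provide a weakly compact nonconvex substitute for a base, on which we use a form of Straszewicz's farthest point argument (cf.\ \cite[Section 18]{Rock}).

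\begin{theorem}\label{thm:minkowski}
Assume \eqref{eq:closedsums} and
\begin{equation}\label{eq:tangency}
W\cap F_{\supp w}\subset\overline{C-\R_+w}\qquad\text{for every }w\in C.
\end{equation}
Then $C$ is the closed convex cone generated by its minimal vectors.
\end{theorem}

\begin{proof}
Let $\xi\in F^*$ be positive somewhere on $C$. By the separation theorem it suffices to find a minimal vector $w$ with $\xi(w)>0$.

\emph{Step 1: a strictly positive vector.} Let $I'$ be the union of the supports of the elements of $C$. Replace $F$ by $F_{I'}$ and $W$ by $W\cap F_{I'}$. This changes neither $C$, nor its minimal vectors, nor \eqref{eq:tangency}. It preserves \eqref{eq:closedsums}, since $(W\cap F_{I'})+F_S=(W+F_S)\cap F_{I'}$ for $S\subset I'$. Summing a suitable series of elements of $C$, we now get $\hat w\in C$ with $\xi(\hat w)>0$ and $\hat w_i>0$ for all $i$.

Take $n_0,D,c$ from Lemma \ref{lem:hump} for the new spaces. Choose $\delta>0$ such that
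\begin{equation}\label{eq:delta}
\|u\|\le\delta\quad\Longrightarrow\quad\xi(\hat w+u)>0\ \text{ and }\ (\hat w+u)_i>0,\ i\in D.
\end{equation}
Then choose $n\ge n_0$ with
\begin{equation}\label{eq:tail}
2\kappa c\|\hat w-P_n\hat w\|<\delta.
\end{equation}

\emph{Step 2: choice of $w$.} Let $\cX$ be the set of $n$-basic elements of $C$, let $\sigma(v)=\sum_{i\le n}v_i$, and put $\cX_1=\{v\in\cX\mid\sigma(v)=1\}$. By \eqref{eq:head}, $\sigma>0$ on $\cX\setminus\{0\}$ and $\cX_1$ is bounded. So $\cX_1$ is weakly sequentially compact.

Apply Lemma \ref{lem:purify} with $y=\hat w$ and $z=P_n\hat w$. By \eqref{eq:delta} and \eqref{eq:tail}, this gives an element of $\cX$ at which $\xi$ is positive. Fix $0<\eps<\max_{\cX_1}\xi$, and let $w$ maximize the weakly continuous function
\[
\Phi(v)=\xi(v)+\eps\sum_{i\le n}v_i^2
\]
on $\cX_1$. The sum of squares is at most $1$ there, so $\xi(w)>0$.

\emph{Step 3: $W\cap F_{\supp w}\subset\cT_{\cX}(w)$.} Let $h\in W\cap F_{\supp w}$ and $\tau>0$. By \eqref{eq:tangency} and \eqref{eq:tail}, there are $h'\in C-\R_+w$ and $k\in\N$ with
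\[
\|h'-h\|\le\tau,\qquad2\kappa c\|h'-P_kh+\tau(\hat w-P_n\hat w)\|\le\tau\delta.
\]
For all small $s>0$ we have $w+sh'\in C$ and $w+sP_kh\in F_+$. Put
\[
y=w+s(h'+\tau\hat w),\qquad z=w+s(P_kh+\tau P_n\hat w).
\]
Then $y\in C$ and $z\in F_+$, and $z$ is $n$-basic because $S_n(z)\subset S_n(w)$. Let $u$ be given by Lemma \ref{lem:purify}, so that $\|u\|\le s\tau\delta$. The vector $v=y+u\in W$ is $n$-basic, and $v_i\ge0$ for $i\notin D$. For $i\in D$, \eqref{eq:delta} gives
\[
v_i\ge s\tau\big(\hat w+u/(s\tau)\big)_i>0.
\]
Hence $v\in\cX$ and $\|v-w-sh\|\le s\tau(1+\|\hat w\|+\delta)$. Since $\tau$ is arbitrary, $h\in\cT_\cX(w)$.

\emph{Step 4: $w$ is minimal.} All vectors in $F_{\supp w}$ are $n$-basic. By \eqref{eq:head}, $P_n$ is injective on $W\cap F_{\supp w}$, so this space is finite-dimensional.

Let $0\ne w'\in C\cap F_{\supp w}$. After scaling, $w'\in\cX_1$. Put $h=w-w'$, so that $\sigma(h)=0$. The function $v\mapsto\Phi(v/\sigma(v))$ is smooth near $w$ and attains its maximum on $\cX\setminus\{0\}$ at $w$. Its derivative at $w$ in the direction $h$ is $D\Phi(w)h$, so Step 3 gives $D\Phi(w)h\le0$. Therefore
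\[
\Phi(w)\ge\Phi(w')=\Phi(w)-D\Phi(w)h+\eps\sum_{i\le n}h_i^2\ge\Phi(w)+\eps\sum_{i\le n}h_i^2.
\]
Thus $P_nh=0$, and hence $w'=w$.
\end{proof}

\section{Relaxed Constant Rank Constraint Qualification}\label{sec:rcrcq}

\begin{definition}\label{def:rcrcq}
\emph{RCRCQ holds at $x_0$} if there is an open ball $V$ centred at $x_0$ such that $G_J$ has constant rank on $V$ whenever $I_0\subset J\subset I_0\cup I(x_0)$.
\end{definition}

As in \cite{Janin,MS,BLR}, the ball $V$ is common to all $J$. The constants and the neighbourhoods in \eqref{eq:crc} may depend on $J$ in any way.

\begin{remark}\label{rem:compare}
The hypotheses of Theorem \ref{thm:BLR} imply RCRCQ and (H0). There the basis is equivalent to the unit vector basis of $\ell_2$. Given $J$, let $J_2\subset J$ be as in \cite[Definition 6.1]{BLR}. By conditions 3 and 6 of that definition, the range of $DG_{J_2}(x_0)$ is closed and contains all basis vectors, so this operator is onto. By conditions 1 and 2, the gradients indexed by $J_2$ at $x$ and at $x_0$ are equivalent basic sequences, and $N_J(x)=N_{J_2}(x)$. Thus $DG_{J_2}(x)$ is onto throughout the given neighbourhood, and Remark \ref{rem:crc} applies.

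If (H0) failed along a sequence $x_k\to x_0$, we could assume that the numbers $t_k=\|x_k-x_0\|^{1/2}$ are distinct. Then (H1) would fail for $d=0$, with $r(t_k)=x_k-x_0$ and $r=0$ elsewhere.
\end{remark}

\begin{remark}\label{rem:reduce}
Under (H0) we may replace $G$ by $G_{I_0\cup I(x_0)}$ and $F$ by the corresponding quotient. This preserves RCRCQ, the cones $\Gamma$ and $\cM$, and the feasible set near $x_0$. After the replacement, $G(x_0)=0$.
\end{remark}

For the rest of this section we assume RCRCQ and $G(x_0)=0$. The first lemma adapts the fact that constant rank preserves positive linear dependence \cite{QW}.

\begin{lemma}\label{lem:signs}
Let $I_0\subset J\subset I$ and let $B\subset I\setminus J$ be finite. If the system
\begin{equation}\label{eq:strict}
v\in N_J(x),\qquad Dg_i(x)v<0,\quad i\in B,
\end{equation}
is solvable for $x=x_0$, then it is solvable for every $x\in V$.
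\end{lemma}

\begin{proof}
Let $J'\supset I_0$ and $i\notin J'$, and let $\rho(x)$ be the norm of $Dg_i(x)$ restricted to $N_{J'}(x)$. By \eqref{eq:gap}, $\rho$ is continuous. If $\rho(x)>0$, then for $d\in N_{J'}(x)$
\[
\frac{|Dg_i(x)d|}{\rho(x)}=\dist(d,N_{J'\cup\{i\}}(x))\le c\|b_i\|\,|Dg_i(x)d|,
\]
where $c$ is a local constant in \eqref{eq:crc} for $G_{J'\cup\{i\}}$. So the nonzero values of $\rho$ are locally bounded away from $0$. As $V$ is connected, $\rho$ vanishes either everywhere or nowhere. Adding indices to $J$ one at a time, we see that each subfamily of
\[
a_i(x)=Dg_i(x)|_{N_J(x)},\qquad i\in B,
\]
has rank independent of $x\in V$.

Suppose that \eqref{eq:strict} is not solvable at $\bar x\in V$. By Gordan's theorem there is a nontrivial relation $\sum\mu_ia_i(\bar x)=0$ with $\mu\ge0$. Take one with minimal support $B'$. Every relation supported in $B'$ is a multiple of $\mu$, since otherwise adding a multiple of it to $\mu$ would reduce the support. By constancy of the ranks, at every $x\in V$ the relations among $(a_i(x))_{i\in B'}$ form a line, spanned by a vector without zero entries.

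By \eqref{eq:gap}, a limit of normalized relations at points $x_k\to x$ is a relation at $x$. Hence the sign pattern of the relation, up to an overall sign, is locally constant, and so constant on $V$. This gives a positive relation at $x_0$, which contradicts the solvability of \eqref{eq:strict} at $x_0$.
\end{proof}

\begin{definition}
A vector $d\in E$ is a \emph{monotone direction} if for all $x_k\to x_0$ and $t_k\downarrow0$ there are $d_k\to d$ with
\[
G(x_k+t_kd_k)-G(x_k)\in K.
\]
The set of monotone directions is denoted by $\cD$.
\end{definition}

The points $x_k$ need not be feasible.

\begin{lemma}\label{lem:cone}
$\cD$ is a closed convex cone, and $\ker A\subset\cD\subset\cT^C_\cF(x_0)$.
\end{lemma}

\begin{proof}
Clearly $\cD$ is a cone. It is an intersection of lower limits of sequences of sets, so it is closed. Let $d,d'\in\cD$. Apply the definition to $d$ at $x_k$, and then to $d'$ at $x_k+t_kd_k$. Since $K+K\subset K$, we get $d+d'\in\cD$. The same property of $K$ gives $\cD\subset\cT^C_\cF(x_0)$. If $Ad=0$, then $G(x_k+t_kd)-G(x_k)=o(t_k)$, and Lemma \ref{lem:lift} gives $d_k\to d$ with $G(x_k+t_kd_k)=G(x_k)$.
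\end{proof}

\begin{proposition}\label{prop:monotone}
Let $d\in\Gamma$ with $Ad\ne0$. Suppose that $X=AE\cap F_{\supp Ad}$ is finite-dimensional and $X\cap K=\R_+Ad$. Then $d\in\cD$.
\end{proposition}

\begin{proof}
Normalize $\|Ad\|=1$ and put $J=I\setminus\supp Ad$. Then $J\supset I_0$ and $X=AN_J(x_0)$.

\emph{Step 1: compactness.} Choose a finite set $B\subset I\setminus J$ whose coordinates separate the points of $X$. Then $N_{J\cup B}(x_0)=\ker A$. By \eqref{eq:crc}, there is $c'$ with $\|y\|\le c'\|Q_{J\cup B}y\|$ for $y\in AE$. By \eqref{eq:chord}, there is an open ball $U\subset V$ centred at $x_0$ such that
\begin{equation}\label{eq:graph}
\|G(z)-G(z')\|\le2c'\|G_{J\cup B}(z)-G_{J\cup B}(z')\|,\qquad z,z'\in U.
\end{equation}
We may assume that \eqref{eq:lift} holds for $G$ on $U$ with a constant $L$.

Let $x\in U$ and $t>0$ satisfy $\bar B(x,2Lt)\subset U$, and put
\[
M=\{G(z)\mid z\in U,\ G_J(z)=G_J(x),\ \|G(z)-G(x)\|\le t\}.
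\]
By \eqref{eq:graph}, $\|y-y'\|\le2c'\sum_{i\in B}\|b_i\|\,|y_i-y'_i|$ for $y,y'\in M$. So $M$ is totally bounded.

It is also closed. Let $y^k\in M$ converge to $y$. Passing to a subsequence, assume $\sum_k\|y^{k+1}-y^k\|\le t$. By \eqref{eq:lift} we can choose successively points $z_k$ with
\[
G(z_k)=y^k,\qquad\|z_1-x\|\le Lt,\qquad\|z_{k+1}-z_k\|\le L\|y^{k+1}-y^k\|.
\]
They converge in $\bar B(x,2Lt)$, so $y\in M$. Thus $M$ is compact.

\emph{Step 2: a step of length $t$ that increases no constraint.} Fix $j\in B$. For $m\ge j$ the set
\[
M_m=\{y\in M\mid y_i\le g_i(x),\ i\le m\}
\]
is compact and contains $G(x)$. Let $y=G(z)$, $z\in U$, minimize $y_j$ on $M_m$. Since $Dg_i(x_0)d<0$ for all $i\notin J$, Lemma \ref{lem:signs} gives $v\in N_J(z)$ with $Dg_i(z)v<0$ for $i\in[1,m]\setminus J$. By Lemma \ref{lem:lift} for $G_J$ at $z$, there are points $z_s=z+sv+o(s)$ with $G_J(z_s)=G_J(z)$.

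If $\|y-G(x)\|<t$, then $G(z_s)\in M_m$ and $g_j(z_s)<y_j$ for small $s>0$, a contradiction. So each $M_m$ meets the sphere of radius $t$ about $G(x)$. These compact sets decrease, so their intersection meets the sphere too. By \eqref{eq:lift} we obtain $x'$ with
\begin{equation}\label{eq:step}
\|x'-x\|\le Lt,\qquad G(x')-G(x)\in K\cap F_{I\setminus J},\qquad\|G(x')-G(x)\|=t.
\end{equation}

\emph{Step 3: the direction of the step.} Let $x_k\to x_0$ and $t_k\downarrow0$. For large $k$ take $x'_k$ as in \eqref{eq:step}, and put $y^k=(G(x'_k)-G(x_k))/t_k$. By \eqref{eq:chord} there are $h_k\in E$ with $Ah_k-y^k\to0$. Since $Q_Jy^k=0$, we have $Q_JAh_k\to0$. So $\dist(h_k,N_J(x_0))\to0$ by \eqref{eq:crc}, and hence $\dist(y^k,X)\to0$.

It follows that $(y^k)$ is relatively compact and that its cluster points are unit vectors in $X\cap K$. Therefore $y^k\to Ad$, and $G(x_k+t_kd)-G(x'_k)=o(t_k)$. By \eqref{eq:lift} there are $d_k\to d$ with $G(x_k+t_kd_k)=G(x'_k)\in G(x_k)+K$ for large $k$. For the remaining $k$ take $d_k=0$.
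\end{proof}

\section{Main result}\label{sec:main}

We first show that constant rank alone does not give the Abadie condition.

\begin{example}\label{ex:abadie}
Let $E=\R^2$, $F=\ell_2$, $I_0=\emptyset$, $x_0=0$ and
\[
g_i(x_1,x_2)=2^{-i}\big(x_2+\varphi_i(x_1)\big),\qquad
\varphi_i(t)=\int_0^t\Big(\frac{is^2}{1+is^2}-\frac1i\Big)\,ds,\qquad i\in\N.
\]
Since $|\varphi_i'|\le1$, the map $G$ is $C^1$. All constraints are active. For each $t$, the numbers $\varphi_i'(t)$ increase strictly with $i$, so any two gradients are linearly independent at every point. Thus RCRCQ holds, and so does RCRCQ+. We have $(1,0)\in\Gamma$. But $\varphi_i(t)\to t$, so $\cF\subset\{x_1+x_2\le0\}$ and $(1,0)\notin\cT_\cF(0)$.
\end{example}

For $d\in\Gamma$ put $J(d)=I_0\cup\{i\in I(x_0)\mid Dg_i(x_0)d=0\}$. The following condition involves only the linearized system:
\begin{itemize}
\item[(L)] $N_{J(d)}(x_0)\subset\cT_\Gamma(d)$ for every $d\in\Gamma$.
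\end{itemize}
It holds if the linearized system satisfies the Abadie condition at each of its own feasible points. In Example \ref{ex:abadie} it fails at $d=(1,0)$.

\begin{theorem}\label{thm:main}
Let $E$ be a Banach space and $F$ a reflexive Banach space with a Schauder basis. Assume RCRCQ and \textup{(H0)} at $x_0\in\cF$, and consider the statements
\begin{itemize}
\item[(a)] the multiplier rule holds at $x_0$;
\item[(b)] the Hurwicz set $\cM$ is weak$^*$ closed;
\item[(c)] condition \textup{(L)} holds;
\item[(d)] $\cT^C_\cF(x_0)=\cT_\cF(x_0)=\Gamma$.
\end{itemize}
Then \textup{(a)} $\Leftrightarrow$ \textup{(b)} $\Rightarrow$ \textup{(c)} $\Rightarrow$ \textup{(d)}. If $G(x_0)=0$ and \textup{(c)} holds, then $\cD=\Gamma$.
\end{theorem}

\begin{proof}
By Remark \ref{rem:reduce} we assume $G(x_0)=0$. Then $\Gamma=A^{-1}K$ and $\cM=A^*K^\circ$. Recall that $\cT_\Gamma(d)=\overline{\Gamma-\R_+d}$ for $d\in\Gamma$.

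(b) $\Rightarrow$ (c). Let $d\in\Gamma$ and $\xi\in\cT_\Gamma(d)^\circ$. Then $\xi\in\Gamma^\circ$ and $\xi(d)=0$. By \eqref{eq:bipolar}, $\xi=A^*\lambda$ with $\lambda\in K^\circ$. All terms of the series
\[
0=\xi(d)=\sum_i\lambda(b_i)\,Dg_i(x_0)d
\]
are nonpositive. So $\lambda(b_i)=0$ for $i\notin J(d)$, and $\xi$ vanishes on $N_{J(d)}(x_0)$. The separation theorem now gives (L).

(c) $\Rightarrow$ (d). We apply Section \ref{sec:linear} in the space $F_{I_1}$ to $W=AE\cap F_{I_1}$, for which $C=-A\Gamma$. For $S\subset I_1$ the operator $Q_{I\setminus S}A$ has closed range by RCRCQ. Hence $AE+F_S$ is closed, and so is $W+F_S=(AE+F_S)\cap F_{I_1}$. Thus $W$ is closed and \eqref{eq:closedsums} holds. For $w=-Ad\in C$, condition (L) gives
\[
W\cap F_{\supp w}=-AN_{J(d)}(x_0)\subset-A\big(\overline{\Gamma-\R_+d}\big)\subset\overline{C-\R_+w},
\]
which is \eqref{eq:tangency}.

By Lemma \ref{lem:cone}, $\cD$ is a closed convex cone containing $\ker A$. Since $A$ has closed range, $-A\cD$ is a closed convex cone. By Proposition \ref{prop:monotone} it contains all minimal vectors of $C$. By Theorem \ref{thm:minkowski} it contains $C=-A\Gamma$. Hence
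\[
\Gamma\subset\cD+\ker A=\cD\subset\cT^C_\cF(x_0)\subset\cT_\cF(x_0)\subset\Gamma.
\]
This proves (d) and the last assertion.

(b) $\Rightarrow$ (a). If $f_0$ has a local minimum on $\cF$ at $x_0$, then $-Df_0(x_0)\in\cT_\cF(x_0)^\circ$. By (d) and \eqref{eq:bipolar}, this cone equals $\cM$.

(a) $\Rightarrow$ (b). Following the idea of Gould and Tolle \cite{GT}, we realize each $\xi\in\Gamma^\circ$ as $-Df_0(x_0)$. Since $\xi$ vanishes on $\ker A$ and $AE$ is closed, $\xi=A^*\eta$ for some $\eta\in F^*$. Take $U$ from Lemma \ref{lem:lift} for $G$ at $x_0$, and put
\[
\omega(r)=\sup\Big(\{0\}\cup\Big\{\frac{\eta(G(x))}{\|G(x)\|}\ \Big|\ x\in\cF\cap U,\ 0<\|G(x)\|\le r\Big\}\Big).
\]
This function is bounded and nondecreasing. We claim that $\omega(r)\to0$ as $r\downarrow0$. Let $x_k\in\cF\cap U$ with $0\ne G(x_k)\to0$. By \eqref{eq:lift} we can arrange that $x_k\to x_0$ without changing $G(x_k)$. By \eqref{eq:chord}, all weak cluster points of $G(x_k)/\|G(x_k)\|$ lie in $AE\cap K=A\Gamma$, where $\eta\le0$. The claim follows by reflexivity.

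Choose a continuous nondecreasing function $\bar\omega\ge\omega$ with $\bar\omega(0)=0$, and let $\theta(r)=\int_0^{2r}\bar\omega(s)\,ds$. Then $\theta$ is $C^1$ and nondecreasing, $\theta(0)=\theta'(0)=0$, and $\theta(r)\ge r\omega(r)$. Since $F^*$ is separable, $F$ has an equivalent norm $|\cdot|\ge\|\cdot\|$ that is $C^1$ away from $0$ \cite[Chapter II]{DGZ}. The function
\[
f_0(x)=\theta(|G(x)|)-\eta(G(x))
\]
is $C^1$, is nonnegative on $\cF\cap U$, and satisfies $f_0(x_0)=0$ and $Df_0(x_0)=-\xi$. By (a), $\xi\in\cM$. Thus $\cM=\Gamma^\circ$, which is weak$^*$ closed.
\end{proof}

By Remark \ref{rem:compare}, Theorem \ref{thm:main} contains the multiplier statement of Theorem \ref{thm:BLR}. The next two examples satisfy its hypotheses and (b). Here and in Example \ref{ex:sharp}, $F=\ell_2$, $I_0=\emptyset$ and $x_0=0$.

\begin{example}\label{ex:cube}
On $E=\R\times\ell_2$ consider
\[
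g_0(t,u)=-t,\qquad g_i^\pm(t,u)=\pm u_i-2^{-i}\,\frac{\arctan(it)}{i},\quad i\in\N.
\]
Given a subfamily, keep one of $g_i^\pm$ for each $i$ that occurs in it, and one more constraint if any is left. The resulting derivative is onto at every point and has the same kernel. So RCRCQ holds by Remark \ref{rem:crc}. The set $\cM=\{(\tau,v)\mid\tau\le-\sum_i2^{-i}|v_i|\}$ is weak$^*$ closed.

The constants in \eqref{eq:crc} for the pairs $\{g_i^+,g_i^-\}$ are unbounded. Condition (H1) fails for $d=(1,0)$, with $r(t)=(0,t^2e_{i(t)})$ and $2^{-i(t)}<t$. Robinson's condition $AE-K=F$ fails, since a vector with $y_i^\pm=-1/i$ is not in $AE-K$. The conditions of \cite{MN,BLRmf} also fail, since they need a direction along which all active constraints decrease at a uniform rate.
\end{example}

\begin{example}\label{ex:noEB}
On $\R^3$ let $p_s(x)=-x_1+2sx_2-s^2x_3$, $g_0=p_0$ and $g_i=2^{-i}p_{1/i}$. RCRCQ holds because the constraints are linear and $E$ is finite-dimensional. The cone generated by $\{p_0\}\cup\{p_{1/i}\mid i\in\N\}$ has a compact base. So it is closed and equals $\cM$.

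Put $\eps_i=(i+1)^{-4}$. The point $x^i=(i^{-2}-\eps_i,i^{-1},1)$ violates only the constraint $g_i$. Hence $\dist(G(x^i),K)=2^{-i}\eps_i$, whereas $\dist(x^i,\cF)\ge\eps_i/\sqrt6$. By homogeneity, no bound $\dist(x,\cF)\le c\dist(G(x),K)$ holds near $0$.
\end{example}

Neither the common ball in RCRCQ nor (H0) can be omitted.

\begin{example}\label{ex:sharp}
Add the constraint $x_2\le0$ to Example \ref{ex:abadie}. Any two gradients are still independent at $0$, so every subfamily has constant rank on some ball of its own. The set $\cM=\cone\{(0,1),(-1,1)\}$ is closed. Yet $f_0=-x_1-x_2$ is minimized at $0$ and has no multiplier.

Next let $E=\R$ and $g_i(x)=2^{-i}(x-1/i)$. No constraint is active, so RCRCQ holds and $\cM=\{0\}$. Here $\cF=(-\infty,0]$, and $f_0=-x$ has no multiplier.
\end{example}

\section{RCRCQ and further multiplier rules}\label{sec:further}

We first obtain a cone-continuity property of the kind that \cite{AMRS,BKMW} use as a constraint qualification. It allows one to pass to the limit in approximate Lagrange conditions with unbounded multipliers.

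\begin{corollary}
Assume RCRCQ and \textup{(H0)}, and let $\cM$ be weak$^*$ closed. If $x_k\to x_0$, $\lambda_k\in\cN_K(G(x_0))$, and $\xi_k=DG(x_k)^*\lambda_k$ converges weak$^*$ to $\xi$, then $\xi\in\cM$.
\end{corollary}

\begin{proof}
The functionals $\lambda_k$ factor through the quotient in Remark \ref{rem:reduce}, so we may assume $G(x_0)=0$. Let $d\in\Gamma=\cD$. Choose $t_k\downarrow0$ such that
\[
|\lambda_k(G(x_k+h)-G(x_k))-\xi_k(h)|\le\|h\|/k\qquad\text{for }\|h\|\le t_k(\|d\|+1).
\]
Take $d_k\to d$ with $G(x_k+t_kd_k)-G(x_k)\in K$. Then $\xi_k(d_k)\le\|d_k\|/k$ for large $k$. Since $(\xi_k)$ is bounded, $\xi(d)\le0$. Thus $\xi\in\Gamma^\circ=\cM$.
\end{proof}

Inactive constraints that do not satisfy (H0) can be made active by adding one variable.

\begin{theorem}\label{thm:inactive}
Let $x_0\in\cF$ and $\hat G(x,s)=G(x)+(s-1)G(x_0)$ for $(x,s)\in E\times\R$. Suppose that the system $\hat G(x,s)\in K$, whose gradients are $(Dg_i(x),g_i(x_0))$, satisfies RCRCQ at $(x_0,0)$. Suppose also that
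\[
\hat\cM=\{(A^*\lambda,\lambda(G(x_0)))\mid\lambda\in K^\circ\}\subset E^*\times\R
\]
is weak$^*$ closed. Then the multiplier rule and the Abadie condition hold for $\cF$ at $x_0$.
\end{theorem}

\begin{proof}
Since $\hat G(x_0,0)=0$, condition (H0) is vacuous for the new system, and its Hurwicz set is $\hat\cM$. By Theorem \ref{thm:main}, its tangent cone equals its linearized cone $\hat\Gamma$, and $\hat\Gamma^\circ=\hat\cM$.

If $\hat G(x,s)\in K$ and $s\le1$, then $G(x)=\hat G(x,s)+(1-s)G(x_0)\in K$. So the projection $\Gamma'$ of $\hat\Gamma$ to $E$ lies in $\cT_\cF(x_0)$. Its polar is $\{\xi\mid(\xi,0)\in\hat\cM\}=\cM$. Hence $\cM$ is weak$^*$ closed, and the convex cone $\Gamma'$ is dense in $\Gamma$. Therefore $\cT_\cF(x_0)=\Gamma$ and $\cT_\cF(x_0)^\circ=\cM$.
\end{proof}

Closedness of $\hat\cM$ is the analogue of the nonlinear Farkas--Minkowski condition of Mordukhovich and Nghia \cite{MN}. Both hypotheses of Theorem \ref{thm:inactive} hold whenever $A$ is onto.

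For finitely many variables, no space $F$ is needed.

\begin{theorem}\label{thm:sip}
Let $I_0,I_1$ be arbitrary disjoint sets, let $g_i\in C^1(\R^n)$, and define $\cF$ as in $(P)$. Assume \textup{(H0)} at $x_0\in\cF$. Suppose that there is a ball about $x_0$ on which $\{Dg_i(x)\}_{i\in J}$ has constant rank whenever $I_0\subset J\subset I_0\cup I(x_0)$. Then every $C^1$ function with a local minimum on $\cF$ at $x_0$ has a finitely supported multiplier if and only if
\[
\cM_0=\spn\{Dg_i(x_0)\mid i\in I_0\}+\cone\{Dg_i(x_0)\mid i\in I(x_0)\}
\]
is closed. In that case $\cT^C_\cF(x_0)=\cT_\cF(x_0)=\Gamma$.
\end{theorem}

\begin{proof}
The vectors $-Df_0(x_0)$, for $f_0$ as in the statement, form the closed cone $\cT_\cF(x_0)^\circ$ \cite[Theorem 6.11]{RW}, which contains $\cM_0$. This proves necessity.

Let $\cM_0$ be closed, so that $\Gamma^\circ=\cM_0$. Discard the inactive constraints. The space $C^1(\R^n)$ is separable and metrizable. So we can choose a countable dense subfamily of the equations and one of the inequalities. After multiplication by small positive constants, they are the coordinates of a $C^1$ map $G$ into $\ell_2$ or into a Euclidean space. At each point the chosen equality gradients span the same space as all equality gradients. Hence $G$ satisfies RCRCQ, by Remark \ref{rem:crc}. By density, $G$ defines the original sets $\cF$ and $\Gamma$, and the cone $\cD$ does not depend on the subfamilies chosen.

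The lineality space of $\Gamma$ is $\ker A\subset\cD$. By Straszewicz's theorem for cones \cite[Corollary 18.7.1]{Rock}, $\Gamma$ is the closed convex cone generated by $\ker A$ and by the vectors $d\notin\ker A$ such that
\[
\Gamma\cap\ker\xi=\ker A+\R_+d\qquad\text{for some }\xi\in\Gamma^\circ.
\]
Fix such $d$ and $\xi$. Write $\xi\in\cM_0$ as a finite combination of gradients with nonzero coefficients, positive for the inequalities, and include these constraints in $G$. Their gradients vanish on $d$, since $\xi(d)=0$. So every $d'\in\Gamma$ with $\supp Ad'\subset\supp Ad$ satisfies $\xi(d')=0$, and hence $Ad'\in\R_+Ad$. Proposition \ref{prop:monotone} gives $d\in\cD$. By Lemma \ref{lem:cone}, $\cD=\cT^C_\cF(x_0)=\cT_\cF(x_0)=\Gamma$, and the polar of this cone is $\cM_0$.
\end{proof}

Finally we show that, among lattice cones, the restriction to basis cones is necessary. In a Banach lattice, the closed ideals take the place of the subspaces $F_S$.

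\begin{theorem}\label{thm:lattice}
Let $F$ be a separable reflexive Banach lattice and $K=\{y\mid y\le0\}$. The following are equivalent.
\begin{itemize}
\item[(i)] $K$ is the basis cone of a Schauder basis of $F$, with $I_0=\emptyset$.
\item[(ii)] The multiplier rule holds at $x_0$ for every $C^1$ constraint $G(x)\in K$ on a Banach space with the following properties: $G(x_0)=0$, the set $DG(x_0)^*K^\circ$ is weak$^*$ closed, and there is a ball about $x_0$ on which the composition of $G$ with $F\to F/Z$ has constant rank for every closed ideal $Z$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (i), the vectors $b_i$ span extreme rays of the positive cone, so they are atoms. The subspaces $F_S$ are then closed ideals, and (ii) follows from Theorem \ref{thm:main}.

Suppose that (i) fails. The lattice $F$ has an order continuous norm and a weak unit. By \cite[Theorem 1.b.14]{LT} we may regard it as an ideal of $L_1(\mu)$ containing $L_\infty(\mu)$, where $\mu$ is a probability measure. Its closed ideals are the bands $\{y\mid y=0\text{ a.e.\ on }S\}$, with $S$ measurable. If $\mu$ were purely atomic, the indicators of the atoms would form a basis as in (i). So $\mu$ is nonatomic on some set $\Omega$ of positive measure.

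Let $u$ vanish outside $\Omega$ and be uniformly distributed in $(0,1)$ on $\Omega$. By order continuity, choose $\delta_k\downarrow0$ in $(0,1)$ with $\|\mathbf 1_{\{u>1-\delta_k\}}\|\le2^{-k}$. Put
\[
h=u+\sum_k\mathbf 1_{\{u>1-\delta_k\}}\in F,\qquad G(x)=-x\mathbf 1_\Omega+x^2h,\quad x\in\R.
\]
The function $h$ is nonnegative and essentially unbounded. On $\Omega$ it is a strictly increasing function of $u$, so its level sets there are null.

Hence, for every $x$, the function $DG(x)=-\mathbf 1_\Omega+2xh$ is nonzero a.e.\ on $\Omega$ and zero elsewhere. In each quotient by a closed ideal, the rank is therefore identically $0$ or identically $1$. The Hurwicz set at $0$ is $(-\infty,0]$, which is closed. No $x<0$ is feasible because $h\ge0$, and no $x>0$ is feasible because $h$ is unbounded. Thus $\cF=\{0\}$. The function $f_0(x)=-x$ is minimized at $0$ and has no multiplier, so (ii) fails.
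\end{proof}

\end{document}
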